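\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\begin{document}

\title{A Single-Letter Description, Without Cardinality Bounds, of the Capacity Region of the Discrete Memoryless Cognitive Interference Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Devroye, Mitran, and Tarokh gave an achievable rate region for the two-user discrete memoryless cognitive interference channel, and Monemizadeh enlarged it by correcting several of its rate terms. We replace this inner bound by a single-letter region whose closure is the capacity region of every such channel. The region has two rate terms and involves one channel use and 23 finite auxiliary random variables. Apart from the channel law, its only constraints are a fixed list of conditional independences; no two distributions are required to be equal. Some of the auxiliaries depend on the channel outputs. We give no bound on the auxiliary alphabets, so the result does not provide an algorithm for computing capacity. The closed region includes the corrected region and the region of Rini, Tuninetti, and Devroye, strictly so for some channels. A formula of the same kind is proved for every discrete memoryless network with independent messages.
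\end{abstract}

\section{Introduction}
In the two-user cognitive interference channel (CIC), a primary transmitter $TX1$ and a cognitive transmitter $TX2$ send independent messages to their own receivers, and $TX2$ knows both messages in advance. Devroye, Mitran, and Tarokh (DMT) \cite{DMT} introduced the model and derived an achievable region by rate splitting and binning. Monemizadeh \cite{Mon} showed that the same scheme achieves a larger region. The standard general inner bound is that of Rini, Tuninetti, and Devroye (RTD) \cite{RTD}, and matching converses are known for special classes of channels \cite{RTD,Vaezi}. The CIC contains the broadcast channel, for which Marton's inner bound \cite{Marton} was recently shown not to be tight \cite{HLL}.

Besides multi-letter expressions, two kinds of exact formula are known. Neither has cardinality bounds. Li \cite{Li1} described the capacity regions of a general class of networks by a first-order formula on random variables, with quantifier alternation of depth 17. Salek and Smith \cite{SS}, in the work closest to ours, described the capacity region of the two-receiver broadcast channel as the closure of a union of single-letter rectangles. Their union is over distributions satisfying a stationarity condition, which requires two triples of auxiliaries to have the same law. They also express that region by an existential formula in Li's linear entropy hierarchy, and as the closure of a projection of an affine slice of the entropic region.

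We first give a single-letter region whose closure is the capacity region of every discrete memoryless CIC. Apart from the channel law, its distributions are constrained only by conditional independences, as are those of \cite{DMT,Mon}. Unlike in those papers, some auxiliaries depend on the channel outputs. Their alphabets are finite but not bounded. We are not aware of an earlier formula of this form, even for the broadcast channel. We then deduce from \cite{HLL} that the improvement over \cite{Mon} and \cite{RTD} is strict for some channels. Finally, we extend the formula to all discrete memoryless networks with independent messages.

From \cite{SS} we take the idea of describing one step of a finite-state scheme, and of stopping a block code at a random time in the converse. The main new ingredient is a parity argument that derives stationarity from conditional independence alone. It uses known properties of the Fano and non-Fano configurations \cite{Matus,DFZ,Li2}. In addition, our receiver recursions run forward in time, while those of \cite{SS} run backward. A node can therefore use its memory to transmit, which gives the extension to networks.

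\section{Preliminaries}
All random variables (RVs) take finitely many values, and logarithms are to base 2. A discrete memoryless CIC (DM-CIC) is a transition law $W(y_1,y_2|x_1,x_2)$ on finite alphabets, used without memory or feedback. The messages $M_1,M_2$ are independent, and $M_i$ is uniform on $\mathcal M_i=\{1,\dots,\lceil 2^{nR_i}\rceil\}$. A code of length $n$ consists of encoders $f_1:\mathcal M_1\to\mathcal X_1^n$ and $f_2:\mathcal M_1\times\mathcal M_2\to\mathcal X_2^n$, and a decoder $g_i:\mathcal Y_i^n\to\mathcal M_i$ at each receiver $RXi$. Let $P_e^{(n)}$ be the average probability that some decoder errs. The pair $(R_1,R_2)$ is achievable if there are codes with $P_e^{(n)}\to0$. The capacity region $\mathcal C$ is the closure of the set of achievable pairs.

We recall the corrected DMT region, writing its fourteen decoding conditions in one line. Put $\mathcal D_1=\{1p,1c,2c\}$ and $\mathcal D_2=\{2p,2c,1c\}$.
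\vspace{5pt}

\textit{Theorem 1 \cite[Th.~2]{Mon}:} Let $\mathcal R^{Co}$ be the set of pairs $(R_{1p}+R_{1c},R_{2p}+R_{2c})$, with non-negative summands, such that for some distribution
\begin{align}
&p(q)p(u_{1c}|q)p(u_{1p}|q)p(x_1|q,u_{1c},u_{1p})\nonumber\\
&\qquad\times p(u_{2c}|q,u_{1c},u_{1p})p(u_{2p}|q,u_{1c},u_{1p})p(x_2|q,u_{2c},u_{2p})\label{dmtpmf}
\end{align}
and some $R'_{2c},R'_{2p}$, with $R'_{1c}=R'_{1p}=0$,
\begin{align}
R'_s&\ge I(U_s;U_{1p},U_{1c}|Q),\qquad s\in\{2c,2p\},\label{dmtbin}\\
\sum_{s\in\mathcal T}(R_s+R'_s)&\le\sum_{s\in\mathcal T}H(U_s|Q)-H(U_{\mathcal T}|U_{\mathcal D_i\setminus\mathcal T},Y_i,Q)\label{dmtdec}
\end{align}
for $i=1,2$ and all nonempty $\mathcal T\subseteq\mathcal D_i$. Then $\mathcal R^{Co}\subseteq\mathcal C$.
\vspace{5pt}

We write $\mathcal R^{RTD}\subseteq\mathcal C$ for the inner bound of \cite[Th.~V.1]{RTD}. The inequalities of that bound which we need are recalled in the proof of Corollary 1.

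Three RVs form a \emph{Latin triple} if they are pairwise independent and each is a function of the other two. A tuple
\[
\mathbf E=(E_1,E_2,E_3,E_{12},E_{13},E_{23},E_{123})
\]
is a \emph{frame} if $E_1,E_2,E_3$ are mutually independent and the six triples
\[
(E_i,E_j,E_{ij}),\quad (E_{ij},E_h,E_{123}),\qquad \{i,j,h\}=\{1,2,3\},\ i<j,
\]
are Latin. A frame is \emph{Fano} if $H(E_{23}|E_{12},E_{13})=0$, and \emph{non-Fano} if $H(E_1|E_{12},E_{13},E_{23})=0$. We say that such a property holds \emph{given $Q$} if it holds conditionally on every value of $Q$ of positive probability. Since $H(D|V)=I(D;D|V)$, each of these properties is a finite list of conditional independences.

Independent uniform elements of a finite abelian group, together with their sums, form a frame. It is Fano for the group $\mathbb F_2^k$ and non-Fano for any group of odd order. The following converse is known \cite{Matus}; see also \cite{DFZ}. We include a proof, by the labeling argument used in \cite{Li2}.
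\vspace{5pt}

\textit{Lemma 1:} In a Fano frame, the support of $E_1$ has size $2^k$ for some $k\ge0$. In a non-Fano frame, it has odd size.
\vspace{5pt}

\textit{Proof:} In a Latin triple, fixing the value of one RV gives a bijection between the supports of the other two. In a frame, every $(e_1,e_2,e_3)$ in the product of the supports occurs, and determines a value $\Phi(e_1,e_2,e_3)$ of $E_{123}$. Thus $\Phi$ is, in each argument separately, a bijection onto the support $\mathbb G$ of $E_{123}$.

Fix one triple and call its image $0$. Rename the values of $E_1,E_2,E_3$ by elements of $\mathbb G$, so that this triple is $(0,0,0)$ and
\[
\Phi(x,0,0)=\Phi(0,x,0)=\Phi(0,0,x)=x .
\]
The value of $E_{12}$ at $(x,y)$ determines, and is determined by, $w=\Phi(x,y,0)$. Hence $(x,y)$, $(w,0)$ and $(0,w)$ give the same value of $E_{12}$. This yields the first line below, and $E_{13},E_{23}$ yield the others in the same way:
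\begin{align}
\Phi(x,y,z)&=\Phi(\Phi(x,y,0),0,z)=\Phi(0,\Phi(x,y,0),z),\label{g1}\\
\Phi(x,y,z)&=\Phi(\Phi(x,0,z),y,0)=\Phi(0,y,\Phi(x,0,z)),\label{g2}\\
\Phi(x,y,z)&=\Phi(x,\Phi(0,y,z),0)=\Phi(x,0,\Phi(0,y,z)).\label{g3}
\end{align}
Define $x+y=\Phi(x,y,0)$. Setting $z=0$ in \eqref{g3} and $y=0$ in \eqref{g1} shows that $\Phi(x,0,y)=\Phi(0,x,y)=x+y$. Setting $z=0$ in \eqref{g2} gives commutativity, and comparing \eqref{g1} with \eqref{g3} gives associativity. Translations are bijective, so $\mathbb G$ is an abelian group. After renaming, $E_{ij}=E_i+E_j$.

The triples $(g,-g,-g)$ and $(0,0,0)$ give the same $(E_{12},E_{13})$. In a Fano frame this forces $2g=0$ for all $g$, so $|\mathbb G|$ is a power of 2. If $2g=0$, then $(g,g,g)$ and $(0,0,0)$ give the same $(E_{12},E_{13},E_{23})$. In a non-Fano frame this forces $g=0$, so $|\mathbb G|$ is odd. \hfill$\blacksquare$

\section{Main Results}
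We begin with the meaning of the auxiliaries. Message $i$ is carried by the path of a Markov chain with present state $S_i$ and next state $S'_i$. The primary input depends on the first chain, and the cognitive input on both. Receiver $i$ has a memory $A_i$, which it updates to $A'_i$ on seeing $Y_i$. With a time-sharing RV $Q$, the term $I(S_i;A_i|S'_i,Q)$ measures what the receiver knows about the part of the state that is being discarded.

This term is an achievable rate provided that the step can be repeated indefinitely. So the new state must be able to reproduce the law of the old one. We enforce this with a key $K$. If $K$ has an odd number of values, and $Q$ divides them into classes whose sizes are powers of 2, then some class is a singleton. At that value of $Q$ the key carries no information, and the old state has to be recovered from the new state without its help. Independence of $Q$ turns this into a statement about the unconditional laws.
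\vspace{10pt}

\textit{Theorem 2:} Consider any DM-CIC. Write
\[
Z=(Z_1,\dots,Z_4)=(S_1,S_2,A_1,A_2),\qquad Z'=(Z'_1,\dots,Z'_4)=(S'_1,S'_2,A'_1,A'_2),
\]
and let $\mathbf E,\mathbf F$ be 7-tuples of RVs that share their first entry, $K=E_1=F_1$. Let $\mathcal P$ be the set of distributions of $(Q,Z,Z',X_1,X_2,Y_1,Y_2,C,\mathbf E,\mathbf F)$, with arbitrary finite auxiliary alphabets, whose marginal without $(C,\mathbf E,\mathbf F)$ factors as
\begin{align}
&p(q)\,p(z)\,p(s'_1|s_1,q)\,p(s'_2|s_2,q)\,p(x_1|s'_1,q)\,p(x_2|s'_1,s'_2,q)\nonumber\\
&\qquad\times W(y_1,y_2|x_1,x_2)\,p(a'_1|a_1,y_1,q)\,p(a'_2|a_2,y_2,q),\label{fact}
\end{align}
and which satisfy
\begin{align}
&I(Q,C;Z)=I(Q,C;Z')=0,\label{c1}\\
&H(Z_j|Z'_j,K,C)=0\quad\text{for every }j,\label{c2}\\
&H(Q|K)=0,\quad \mathbf E\text{ is a Fano frame given }Q,\quad \mathbf F\text{ is a non-Fano frame}.\label{c3}
\end{align}
For $p\in\mathcal P$, let $\mathcal R(p)$ be the set of non-negative pairs with
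\begin{equation}
R_1\le I(S_1;A_1|S'_1,Q),\qquad R_2\le I(S_2;A_2|S'_2,Q),\label{rates}
\end{equation}
and put $\mathcal R=\bigcup_{p\in\mathcal P}\mathcal R(p)$. Then
\begin{itemize}
\item[(i)] $\mathcal R\subseteq\mathcal C$;
\item[(ii)] $\theta\,\mathcal C\subseteq\mathcal R$ for every $0\le\theta<1$.
\end{itemize}
In particular, the closure $\overline{\mathcal R}$ is the capacity region.
\vspace{5pt}

\textit{Remark 1:} There are 23 auxiliaries: $Q$, $C$, the eight entries of $Z,Z'$, and the thirteen distinct entries of $\mathbf E,\mathbf F$. Apart from the channel law, every condition in \eqref{fact}--\eqref{c3} says that a conditional mutual information vanishes. The list is the same for all channels and all alphabets, and $Z,Z'$ need not even share an alphabet. Taking $|\mathcal X_1|=1$ gives such a formula for the broadcast channel with private messages.
\vspace{5pt}

\textit{Remark 2:} The alphabets used in the proof of (ii) grow as $\theta\to1$. We claim neither a cardinality bound nor that $\mathcal R$ is closed.
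\vspace{5pt}

\textit{Corollary 1:} For every DM-CIC, $\overline{\mathcal R}$ includes $\mathcal R^{Co}$ and $\mathcal R^{RTD}$. For every size of $\mathcal X_1$, there is a DM-CIC for which $\mathcal R$ has a point outside the closed convex hull of $\mathcal R^{Co}\cup\mathcal R^{RTD}$.
\vspace{5pt}

Conditions \eqref{c1}--\eqref{c3} enter the proof only through the next lemma. We state it for tuples of any length.
\vspace{5pt}

\textit{Lemma 2:} Let $Q$, $Z=(Z_1,\dots,Z_d)$ and $Z'=(Z'_1,\dots,Z'_d)$ be jointly distributed.
\begin{itemize}
\item[(a)] If \eqref{c1}--\eqref{c3} hold for some $C,\mathbf E,\mathbf F$ with $K=E_1=F_1$, then there are maps $\varphi_j$ such that $\varphi(Z')=(\varphi_1(Z'_1),\dots,\varphi_d(Z'_d))$ has the same law as $Z$.
\item[(b)] Suppose that $Q\in\{0,1\}$, that $I(Q;Z)=I(Q;Z')=0$, and that $Z'=Z$ when $Q=0$. Suppose also that $\Pr\{Q=0\}=1/(2^k+1)$, where $k\ge1$ and $Z$ takes at most $2^k$ values. Then one can adjoin $C,\mathbf E,\mathbf F$, with $K=E_1=F_1$, that satisfy \eqref{c1}--\eqref{c3}.
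\end{itemize}
\vspace{5pt}

\textit{Proof:} (a) Since $Q$ is a function of $K$, the conditional supports of $K$ given the values of $Q$ partition the support of $K$. By Lemma 1 applied to $\mathbf F$, the whole support has odd size. By Lemma 1 applied to $\mathbf E$ given $Q=q$, the size of each part is a power of 2. Hence some part has size one. That is, there are $q_0,k_0$ such that $\Pr\{Q=q_0\}>0$ and $K=k_0$ whenever $Q=q_0$.

Choose $c_0$ such that the event $\Gamma=\{Q=q_0,\,C=c_0\}$ has positive probability. By \eqref{c2}, $Z_j=\psi_j(Z'_j,K,C)$ for some functions $\psi_j$. Put $\varphi_j=\psi_j(\cdot,k_0,c_0)$. Then $Z=\varphi(Z')$ on $\Gamma$. By \eqref{c1}, conditioning on $\Gamma$ changes neither the law of $Z$ nor the law of $Z'$. This proves (a).

(b) Fix an injection $\iota$ from the support of $Z$ into $\mathbb F_2^k$. Let $B$ be uniform on $\mathbb F_2^k$ and independent of all the given RVs. With a new symbol $*$, set
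\[
C=B+\iota(Z),\qquad K=\begin{cases}*,&Q=0,\\ B,&Q=1.\end{cases}
\]
The one-time pad makes $C$ independent of $(Q,Z,Z')$, which gives \eqref{c1}. If $K=*$, then $Z_j=Z'_j$. Otherwise $Z=\iota^{-1}(C+K)$. This gives \eqref{c2}.

Clearly $Q$ is a function of $K$. If $Q=0$, let all entries of $\mathbf E$ equal $*$. If $Q=1$, form $\mathbf E$ from $E_1=K$, two fresh independent uniform elements of $\mathbb F_2^k$, and their sums. In both cases $\mathbf E$ is conditionally a Fano frame.

Finally, each of the $2^k+1$ values of $K$ has probability $1/(2^k+1)$. Identify these values with the cyclic group of odd order $2^k+1$. Form $\mathbf F$ from $F_1=K$, two fresh independent uniform elements of that group, and their sums. This is a non-Fano frame, so \eqref{c3} holds. \hfill$\blacksquare$
\vspace{15pt}

\textit{Proof of Theorem 2:}

\textit{Repeating the step:} For (i), fix $p\in\mathcal P$, the maps $\varphi_j$ of Lemma 2(a), and an integer $r\ge1$. Each of the four kernels in \eqref{fact} that produce $X_1,X_2,A'_1,A'_2$ can be realized as a function of its conditioning variables and an independent finite seed. The seed lists one sample for each value of those variables.

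Draw independently an initial state $Z^{(0)}\sim p(z)$, symbols $Q_1,\dots,Q_r\sim p(q)$, and the seeds for $r$ steps. Call this whole collection $\Omega$. Write $Z^{(t)}=(S_{1,t},S_{2,t},A_{1,t},A_{2,t})$. For $t=1,\dots,r$:
\begin{itemize}
\item[(1)] draw $S'_{i,t}$ from $p(s'_i|S_{i,t-1},Q_t)$, with fresh independent randomness for $i=1,2$;
\item[(2)] use the seeds to compute $X_{1,t}$ from $(S'_{1,t},Q_t)$ and $X_{2,t}$ from $(S'_{1,t},S'_{2,t},Q_t)$, and pass these inputs through the channel;
\item[(3)] use the seeds to compute $A'_{i,t}$ from $(A_{i,t-1},Y_{i,t},Q_t)$;
\item[(4)] set $Z^{(t)}=\varphi(S'_{1,t},S'_{2,t},A'_{1,t},A'_{2,t})$.
\end{itemize}
If $Z^{(t-1)}\sim p(z)$, then the RVs of step $t$ have the law \eqref{fact}, and so $Z^{(t)}\sim p(z)$ by Lemma 2(a). By induction, every step has the law \eqref{fact}.

Put $U_i=(S'_{i,1},\dots,S'_{i,r})$. By construction, $U_1$ and $U_2$ are independent given $\Omega$. The word $X_1^r$ is a function of $(\Omega,U_1)$, the word $X_2^r$ is a function of $(\Omega,U_1,U_2)$, and every $A_{i,t}$ is a function of $(\Omega,Y_i^r)$. We claim that
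\begin{equation}
I(U_i;Y_i^r|\Omega)\ge r\,I(S_i;A_i|S'_i,Q)-H(S_i).\label{block}
\end{equation}

Let $S_i^+=\varphi_i(S'_i)$. The RVs $S_i$ and $S_i^+$ have the same law, and each is independent of $Q$ by \eqref{c1}. Hence $H(S_i^+|S_i,Q)=H(S_i|S_i^+,Q)$. The path $S_i^r=(S_{i,1},\dots,S_{i,r})$ is a function of $U_i$. Given $\Omega$, it is a Markov chain whose $t$th transition law depends only on $Q_t$. Therefore
\begin{equation}
H(S_i^r|\Omega)=r\,H(S_i^+|S_i,Q)=r\,H(S_i|S_i^+,Q).\label{h1}
\end{equation}
Applying the chain rule from the end of the path backward gives
\begin{align}
H(S_i^r|\Omega,Y_i^r)&\le H(S_{i,r})+\sum_{t=2}^{r}H(S_{i,t-1}|S_{i,t},A_{i,t-1},Q_t)\nonumber\\
&\le H(S_i)+r\,H(S_i|S_i^+,A_i,Q).\label{h2}
\end{align}
Subtracting \eqref{h2} from \eqref{h1}, we get $I(U_i;Y_i^r|\Omega)\ge r\,I(S_i;A_i|S_i^+,Q)-H(S_i)$. By \eqref{fact}, $A_i$ is independent of $(S'_i,S_i^+)$ given $(S_i,Q)$. Thus
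\begin{align}
I(S_i;A_i|S_i^+,Q)&=I(S_i;A_i|Q)-I(S_i^+;A_i|Q)\nonumber\\
&\ge I(S_i;A_i|Q)-I(S'_i;A_i|Q)=I(S_i;A_i|S'_i,Q),\label{h3}
\end{align}
which proves \eqref{block}.

\textit{Codebook generation:} We use $\ell$ blocks of $r$ channel uses each. Generate $\omega^\ell$ i.i.d.\ from the law of $\Omega$. This sequence is part of the code and is known to all terminals. For $i=1,2$ and each $m_i\in\mathcal M_i$, independently generate a codeword $u_i^\ell(m_i)$ according to $\prod_{b=1}^{\ell}p_{U_i|\Omega}(u_{i,b}|\omega_b)$.

\textit{Encoding:} In block $b$, $TX1$ sends the word $x_1^r$ determined by $(\omega_b,u_{1,b}(m_1))$. Since $TX2$ knows both messages, it can send the word $x_2^r$ determined by $(\omega_b,u_{1,b}(m_1),u_{2,b}(m_2))$.

\textit{Decoding:} $RXi$ reads its output as $\ell$ letters of $\mathcal Y_i^r$. It declares the unique $m_i$ for which $\omega^\ell$, $u_i^\ell(m_i)$ and this sequence are jointly $\varepsilon$-typical for $(\Omega,U_i,Y_i^r)$. If $R_i=0$, it declares the only message.

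\textit{Error analysis:} Under the random code, the triples formed by $\omega_b$, the transmitted codeword letter and the received block are i.i.d.\ copies of $(\Omega,U_i,Y_i^r)$. So the transmitted codeword passes the test with probability tending to one. Any other codeword is independent of the output given $\omega^\ell$. By the packing lemma \cite[Lemma~3.1]{EK}, the probability that one of them passes tends to zero if $rR_i<I(U_i;Y_i^r|\Omega)$ and $\varepsilon$ is small enough. Some deterministic code does at least as well as the average. Lengths not divisible by $r$ are handled by padding.

By \eqref{block}, a pair is therefore achievable if each $R_i$ is either zero or smaller than $I(S_i;A_i|S'_i,Q)-H(S_i)/r$. Letting $r\to\infty$ and using that $\mathcal C$ is closed proves (i).

\textit{Converse:} Take a code of length $n$ with rates $(R_1,R_2)$. Let $(M_1,M_2,\bar Y_1^n,\bar Y_2^n)$ be the messages and outputs in one run of the code, and let $J$ be independent of them and uniform on $\{1,\dots,n\}$. Define
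\[
S_i=(J,M_i),\qquad A_i=\bar Y_i^J .
\]
The string $A_i$ determines $J$ through its length. Choose $k\ge1$ such that $Z$ takes at most $2^k$ values. Let $Q\in\{0,1\}$ be independent of everything so far, with $\Pr\{Q=0\}=\delta=1/(2^k+1)$.

With fresh independent uniform messages $\tilde M_1,\tilde M_2$, put
\[
S'_i=\begin{cases}S_i,&Q=0,\\ (J+1,M_i),&Q=1,\ J<n,\\ (1,\tilde M_i),&Q=1,\ J=n.\end{cases}
\]
If $S'_1=(t,m_1)$ and $S'_2=(t,m_2)$, let $X_1$ and $X_2$ be the $t$th letters of $f_1(m_1)$ and $f_2(m_1,m_2)$. Obtain $(Y_1,Y_2)$ from a fresh use of $W$, and put
\[
A'_i=\begin{cases}A_i,&Q=0,\\ A_i\text{ followed by }Y_i,&Q=1,\ J<n,\\ \text{the one-letter string }Y_i,&Q=1,\ J=n.\end{cases}
\]
This distribution factors as \eqref{fact}.

Given $Q=1$ and $J=t<n$, memorylessness shows that $Z'$ has the law of $Z$ given $J=t+1$. Given $Q=1$ and $J=n$, it has the law of $Z$ given $J=1$. Since $J$ is uniform, the law of $Z'$ given $Q=1$ is the law of $Z$. The same holds given $Q=0$, where $Z'=Z$. Hence $I(Q;Z')=0$, and Lemma 2(b) extends the distribution to some $p\in\mathcal P$.

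The pair $(S'_i,Q)$ determines $J$. It also determines $S_i$, except when $Q=1$ and $J=n$. Conditionally on that event, $S'_i$ is independent of $(S_i,A_i)$. By Fano's inequality,
\begin{equation}
I(S_i;A_i|S'_i,Q)=\frac{1-\delta}{n}\,I(M_i;\bar Y_i^n)\ge(1-\delta)\Big((1-P_e^{(n)})R_i-\frac1n\Big).\label{conv}
\end{equation}

Now let $(R_1^*,R_2^*)\in\mathcal C$ and $0\le\theta<1$. Choose an achievable pair with $R_i>\theta R_i^*$ whenever $R_i^*>0$. Taking $n$ and then $k$ large in \eqref{conv} gives $\theta(R_1^*,R_2^*)\in\mathcal R(p)$. This proves (ii). \hfill$\blacksquare$
\vspace{15pt}

\textit{Proof of Corollary 1:}
Both regions lie in $\mathcal C=\overline{\mathcal R}$. For strictness, we first show that every pair in either region satisfies
\begin{equation}
R_1+R_2\le I(V_0,V_i;Y_i)+I(V_j;Y_j|V_0)-I(V_1;V_2|V_0),\qquad \{i,j\}=\{1,2\},\label{marton}
\end{equation}
for some $(V_0,V_1,V_2)$ that is independent of the outputs given the inputs.

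For $\mathcal R^{Co}$, take $V_0=(Q,U_{1c},U_{2c})$, $V_1=U_{1p}$ and $V_2=U_{2p}$. By \eqref{dmtpmf} and \eqref{dmtbin},
\[
R'_{2c}+R'_{2p}\ge\sum_{s\in\{1p,1c,2c,2p\}}H(U_s|Q)-H(V_0,V_1,V_2|Q).
\]
Add \eqref{dmtdec} for $\mathcal T=\mathcal D_i$ at $RXi$ and for $\mathcal T=\{jp\}$ at $RXj$, and subtract this inequality. The result is
\begin{align*}
R_1+R_2&\le H(V_0,V_1,V_2|Q)-H(V_0,V_i|Y_i,Q)-H(V_j|V_0,Y_j)\\
&=I(V_0,V_i;Y_i|Q)+I(V_j;Y_j|V_0)-I(V_1;V_2|V_0),
\end{align*}
which implies \eqref{marton} because $V_0$ contains $Q$.

For $\mathcal R^{RTD}$, we exchange the user indices of \cite{RTD} so that user 1 is primary. The rates are then split as $R_1=R_{1c}+R_{1pa}+R_{1pb}$ and $R_2=R_{2c}+R_{2pb}$. Put $V_0=(U_{1c},U_{2c})$, $V_1=(X_1,U_{1pb})$, $V_2=U_{2pb}$, $\gamma=I(U_{2c};X_1|U_{1c})$, and
\[
\rho_0=R_{1c}+R_{2c}+R'_{2c},\quad \rho_1=R_{1pa}+R_{1pb}+R'_{1pb},\quad \rho_2=R_{2pb}+R'_{2pb}.
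\]
Conditions (12c), (12d), (12k), (12f) and (12i) of \cite{RTD} read
\begin{gather*}
\rho_0+\rho_1+\rho_2-R_1-R_2\ge I(V_1;V_2|V_0)+\gamma,\\
\rho_0+\rho_1\le I(V_0,V_1;Y_1)+\gamma,\qquad \rho_2\le I(V_2;Y_2|V_0),\\
\rho_1\le I(V_1;Y_1|V_0)+\gamma,\qquad \rho_0+\rho_2\le I(V_0,V_2;Y_2).
\end{gather*}
Combining the first line with the second, and then with the third, gives \eqref{marton}.

For a broadcast channel $T$, let $\mu(T)$ be Marton's sum rate. It is the maximum, over the joint law of $(V_0,V_1,V_2)$ and the input, of the smaller of the two right-hand sides in \eqref{marton}. By \cite[Th.~5]{HLL}, there is a finite broadcast channel $T$ with $\mu(T^{\otimes2})>2\mu(T)$. Its private-message sum capacity $c(T)$ therefore exceeds $\mu(T)$.

Let $X_2$ be the input of $T$, let $(\tilde Y_1,Y_2)$ be its outputs, and set $Y_1=(\tilde Y_1,X_1)$. This DM-CIC has sum capacity at least $c(T)+\log|\mathcal X_1|$. Replacing $Y_1$ by $\tilde Y_1$ lowers each right-hand side of \eqref{marton} by at most $\log|\mathcal X_1|$. So the sum rate is at most $\mu(T)+\log|\mathcal X_1|$ throughout the closed convex hull of the two regions. Theorem 2(ii) now gives the required point. \hfill$\blacksquare$
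\vspace{15pt}

The argument is not limited to four terminals or to noncausal cognition. Consider a discrete memoryless network $W(y_1,\dots,y_N|x_1,\dots,x_N)$ with finite alphabets and independent uniform messages $M_1,\dots,M_L$. Node $j$ initially knows the messages indexed by $\mathcal I_j$, and must decode those indexed by $\mathcal D_j$. We assume that $\mathcal I_j\cap\mathcal D_j=\emptyset$ and that every message is demanded by some node. At time $t$, node $j$ sends a function of $(M_{\mathcal I_j},Y_j^{t-1})$. It decodes from $(M_{\mathcal I_j},Y_j^n)$. The capacity region is defined with the average probability of error, as before.
\vspace{10pt}

\textit{Theorem 3:} Let $Z=(S_1,\dots,S_L,A_1,\dots,A_N)$, and let $Z'$ be the corresponding primed tuple. The capacity region of the network is the closure of the set of non-negative $(R_1,\dots,R_L)$ such that
\[
R_l\le I(S_l;A_j|S'_l,Q)\qquad\text{for all }j\text{ and all }l\in\mathcal D_j,
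\]
for some distribution, with arbitrary finite auxiliary alphabets and $K=E_1=F_1$, that satisfies \eqref{c1}--\eqref{c3} and whose marginal without $(C,\mathbf E,\mathbf F)$ factors as
\begin{equation}
p(q)p(z)\prod_{l}p(s'_l|s_l,q)\prod_{j}p(x_j|a_j,s'_{\mathcal I_j},q)\;W(y|x)\prod_{j}p(a'_j|a_j,s'_{\mathcal I_j},y_j,q).\label{netfact}
\end{equation}

\textit{Remark 3:} This formula has $2L+2N+15$ auxiliaries. It covers the four-message CIC with rates $(R_{1p},R_{1c},R_{2c},R_{2p})$ that underlies Theorem 1. It also covers the CIC in which $TX2$ learns about the primary message causally through a channel output, and the interference, relay and two-way channels.
\vspace{10pt}

\textit{Proof of Theorem 3:}

\textit{Achievability:} Apply Lemma 2(a) with $d=L+N$, and repeat the step \eqref{netfact} $r$ times as before. Again $\Omega$ consists of $Z^{(0)}$, the symbols $Q_t$, and the seeds of the kernels that produce the $X_j$ and $A'_j$. The paths $U_l=(S'_{l,1},\dots,S'_{l,r})$ are generated without reference to the channel outputs. So they are mutually independent given $\Omega$, and \eqref{h1} holds for each of them.

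By induction on $t$, the memory $A_{j,t}$ is a function of $(\Omega,U_{\mathcal I_j},Y_j^t)$, and $X_{j,t}$ is a function of $(\Omega,U_{\mathcal I_j},Y_j^{t-1})$. Put $O_j=(U_{\mathcal I_j},Y_j^r)$. Then \eqref{h2} and \eqref{h3} hold with $S_l,A_j,O_j$ in place of $S_i,A_i,Y_i^r$. Hence
\[
I(U_l;O_j|\Omega)\ge r\,I(S_l;A_j|S'_l,Q)-H(S_l).
\]

Generate $\omega^\ell$ and one codebook for each message as before. In block $b$, node $j$ starts from the memory specified by $\omega_b$ and runs its recursion, using the codewords of the messages it knows. The resulting blocks are i.i.d.\ under the random code, and node $j$ observes $O_j$ in each of them. It decodes each $l\in\mathcal D_j$ separately, by joint typicality for $(\Omega,U_l,O_j)$. A codeword that was not sent is independent of these observations given $\omega^\ell$. So the packing lemma applies whenever $rR_l<I(U_l;O_j|\Omega)$. A union bound over the demands, followed by $r\to\infty$, proves achievability.

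\textit{Converse:} For a code of length $n$, take $S_l=(J,M_l)$ and $A_j=(M_{\mathcal I_j},\bar Y_j^J)$. Define $Q$ and $S'_l$ as in the converse of Theorem 2. Node $j$ reads $J$ from $A_j$ and acts as follows.
\begin{itemize}
\item If $Q=0$, it sends a fixed letter and sets $A'_j=A_j$.
\item If $Q=1$ and $J<n$, it sends the letter that the code prescribes at time $J+1$ for the history $A_j$. It forms $A'_j$ by appending $Y_j$.
\item If $Q=1$ and $J=n$, it reads $\tilde M_{\mathcal I_j}$ from $S'_{\mathcal I_j}$ and sends its first letter for these messages. It sets $A'_j=(\tilde M_{\mathcal I_j},Y_j)$.
\end{itemize}
This distribution factors as \eqref{netfact}. The same cyclic shift of $J$ shows that, given either value of $Q$, the tuple $Z'$ has the law of $Z$. Thus Lemma 2(b) supplies $C,\mathbf E,\mathbf F$. As in \eqref{conv}, for $l\in\mathcal D_j$,
\[
I(S_l;A_j|S'_l,Q)=\frac{1-\delta}{n}\,I(M_l;M_{\mathcal I_j},\bar Y_j^n)\ge(1-\delta)\Big((1-P_e^{(n)})R_l-\frac1n\Big).
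\]
Letting $n$ and then $k$ grow shows that every achievable tuple lies in the stated closure. \hfill$\blacksquare$

\end{document}
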